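# The Generic Face Dimensions of Generalized Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of a complementarity problem over a convex cone in $R^n$ determines a face of the cone and a face of its dual. Peng and Yuan showed that their dimensions satisfy $a+b\le n$, and their local analysis of the implicit Lagrangian assumes equality. For proper cones and $n\ge3$, we determine all sets of pairs $(a,b)$ that can occur generically when the constant term of a locally Lipschitz, strongly monotone mapping varies. Apart from trivial restrictions, the only condition is that the intervals $[a,n-b]$ cover the integers $0,\dots,n$. Self-dual cones realize exactly the symmetric sets of this kind. For the identity mapping and a Gaussian constant term, we also find all limits of the distribution of $(a,b)$ along cones converging to a given proper cone. Nonpolyhedral semialgebraic cones are shown to obey a stronger covering condition.

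## 1. Introduction

Let $X$ be a closed convex cone in $R^n$ with dual cone $X^*$. Given a mapping $F$ and a vector $q$, the generalized complementarity problem (GCP) asks for $x$ such that

$$x\in X,\qquad y=F(x)+q\in X^*,\qquad \langle x,y\rangle=0. \tag{1.1}$$

For the nonnegative orthant, Mangasarian and Solodov [9] turned (1.1) into the unconstrained minimization of the implicit Lagrangian. In [13], Peng and Yuan extended this function to solid cones and computed its Hessian at a solution. Their computation uses the subspaces

$$N=\{d:\ x\pm td\in X\text{ for some }t>0\},\qquad N_1=\{d:\ y\pm td\in X^*\text{ for some }t>0\}, \tag{1.2}$$

which are spanned by the smallest faces containing $x$ and $y$. We call $(a,b)=(\dim N,\dim N_1)$ the *type* of the solution. Lemmas 3.3 and 3.4 of [13] state that

$$a+b\le n, \tag{1.3}$$

and that equality is equivalent to the generalized strict complementarity condition under which the Hessian is obtained.

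For a polyhedral cone and smooth $F$, equality holds for almost every $q$. For the second-order cone, which appears in the third test problem of [13], every solution with $x,y\ne0$ has type $(1,1)$. It is natural to ask what else can happen, and whether (1.3) can be improved once a null set of vectors $q$ is ignored.

Two lines of earlier work bear on this question. The first concerns generic conic programs. Bounds on the ranks of solutions of semidefinite programs are given in [2] and [11], and the distribution of the rank is computed in [3]. In [12], a weaker form of strict complementarity is shown to be generic for general cones.

The second concerns sets with prescribed faces. In [14], compact convex sets are constructed with any finite list of facial dimensions containing zero, and in [15] this is done with convex quadratic inequalities. In [8], Ma and Sun consider the lists of a convex body and its polar together, and obtain a restriction under facial exposedness. Such lists do not record which dimensions are paired, or which pairs occur with positive probability. As far as we know, the generic pairs have not been characterized.

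The purpose of this paper is to give that characterization for proper cones and $n\ge3$. The candidates form the set

$$\Theta=\{(0,n),(n,0)\}\cup\{(a,b):\ a,b\ge1,\ a+b\le n\}. \tag{1.4}$$

We say that $(a,b)$ *covers* $k$ if $a\le k\le n-b$. We prove that a subset of $\Theta$ is the set of generic types of some proper cone if and only if each of $0,\dots,n$ is covered by one of its members. The cone can be taken arbitrarily near any given proper cone. It can be taken self-dual if the given cone is self-dual and the subset is symmetric. We also determine all limits of the Gaussian probabilities of the types as the cones approach the given one.

The necessity of covering is a general form of the rank bounds in [2], [11]. Our main contribution is the converse. Its difficulty is that the desired faces cannot simply be attached to a smooth or polyhedral cone, since the rest of that cone would contribute unwanted types.

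Section 2 defines generic types and derives the necessary conditions. Section 3 contains the construction and the two main theorems. In the last section we relate the types to the Hessian in [13], prove a further restriction for semialgebraic cones, and give examples.

## 2. Preliminaries

Throughout, $n\ge3$ and $\gamma$ is the standard Gaussian measure on $R^n$. A cone is *proper* if it is closed, convex, solid and pointed. Convergence of cones means Hausdorff convergence of their intersections with the unit ball. The closed convex cones form a compact space, on which $X^*$, $\gamma(X)$ and the Euclidean projection $P_X(z)$ depend continuously on $X$.

By Moreau's decomposition [13, Lemma 2.1], each $z\in R^n$ can be written in exactly one way as

$$z=x-y,\qquad x\in X,\quad y\in X^*,\quad \langle x,y\rangle=0, \tag{2.1}$$

and then $x=P_X(z)$. For a convex cone $A$ and $x\in A$, let $N_A(x)=\{d: x\pm td\in A\text{ for some }t>0\}$.

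**Definition 2.1.** *Let $X$ be proper. The type of $z$ is $(\dim N_X(x),\dim N_{X^*}(y))$, with $x,y$ as in (2.1). Its distribution under $\gamma$ is denoted by $\pi_X$. The support $T(X)$ of $\pi_X$ is the set of generic types of $X$.*

The type is a Borel function of $z$, since $\{x\in X:\dim N_X(x)\ge a\}$ is a countable union of closed sets. We have $a=0$ only when $x=0$, and for almost every such $z$ the vector $y$ is interior to $X^*$. Together with the dual statement and (1.3), this gives $T(X)\subset\Theta$.

We shall use three facts about locally Lipschitz maps of $R^n$ into itself [6]. They are differentiable almost everywhere, they map null sets to null sets, and they map the set where the derivative is singular to a null set.

**Lemma 2.1.** *Let $X$ be proper and $F:R^n\to R^n$ locally Lipschitz. For almost every $q$, all solutions of (1.1) have types in $T(X)$. If $F$ is also strongly monotone, each member of $T(X)$ occurs for a set of $q$ of positive measure.*

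*Proof.* The pair in (2.1) satisfies (1.1) if and only if $q=Q(z)$, where $Q(z)=P_X(z)-z-F(P_X(z))$. The map $Q$ is locally Lipschitz, which proves the first assertion.

Two pairs as in (2.1) satisfy $\langle x-\tilde x,y-\tilde y\rangle\le0$. Strong monotonicity with modulus $\mu$ therefore gives $\mu\|x-\tilde x\|\le\|q-\tilde q\|$. As $z=x-F(x)-q$, the restriction of $Q$ to a bounded set has a Lipschitz inverse. Hence $Q$ preserves positivity of measure. □

Next we express the conic intrinsic volumes through $J(z)=P_X'(z)$. This is a conic version of the representation by generalized curvatures in [16], and the generating function below is known from [10].

The map $P_X$ is nonexpansive and is the gradient of a convex function. Thus $J(z)$ exists almost everywhere and is symmetric, with eigenvalues $\lambda_i\in[0,1]$. Draw $z$ from $\gamma$. Given $z$, let $V$ be a sum of $n$ independent Bernoulli variables with means $\lambda_i$, and put

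$$v_k(X)=\mathrm{Prob}(V=k),\qquad f_t(x)=\exp\big(\tfrac12(1-t^{-2})\|x\|^2\big),\quad 0<t\le1 .$$

The map $x-y\mapsto tx-y$ is a bi-Lipschitz bijection of $R^n$ with derivative $tJ+I-J$. Using it as a change of variables, we get

$$\int f_t(P_X(z))\,d\gamma=\int\det(tJ+I-J)\,d\gamma=\sum_{k=0}^n v_k(X)t^k. \tag{2.2}$$

It follows that $v_k$ is continuous in $X$. For polyhedral $X$ it is the probability that $P_X(z)$ lies in the relative interior of a $k$-dimensional face. So the $v_k$ are the usual intrinsic volumes. Since $P_{X^*}'(-z)=I-J(z)$, we have $v_k(X^*)=v_{n-k}(X)$.

**Lemma 2.2.** *Let $X$ be proper. Then $v_k(X)>0$ for $0\le k\le n$, and almost surely the type of $z$ covers $V$. In particular,*

$$\pi_X\{(a,b):\ i\le a,\ n-b\le j\}\le v_i(X)+\dots+v_j(X),\qquad 0\le i\le j\le n. \tag{2.3}$$

*Proof.* For small $d\in N_X(x)$ we have $P_X(z+d)=x+d$. For small $d\in N_{X^*}(y)$ we have $P_X(z+d)=x$. Thus at least $a$ eigenvalues of $J$ equal $1$ and at least $b$ equal $0$. This gives $a\le V\le n-b$ and (2.3).

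Let $\Pi$ be the orthogonal projection onto a subspace $L$ of dimension $k$, and define

$$\Psi(z)=\Pi x-(I-\Pi)y. \tag{2.4}$$

For $x_0\in\operatorname{int}X$ and $y_0\in\operatorname{int}X^*$, the program $\min\{\langle y_0,x\rangle: x\in X,\ \Pi x=\Pi x_0\}$ and its dual are strictly feasible. By conic duality [4] they have optimal solutions $x\in X\cap(x_0+L^\perp)$ and $y\in X^*\cap(y_0+L)$ with $\langle x,y\rangle=0$. So the range of $\Psi$ contains the nonempty open set

$$\Pi(\operatorname{int}X)-(I-\Pi)(\operatorname{int}X^*). \tag{2.5}$$

Consequently $\Psi'=\Pi J+(I-\Pi)(I-J)$ is nonsingular on a set of positive measure. There $\ker(I-J)\cap L^\perp=\ker J\cap L=\{0\}$. Hence at most $k$ eigenvalues equal $1$ and at most $n-k$ equal $0$, and the event $V=k$ has positive conditional probability. □

## 3. Cones with prescribed generic types

We build a cone and its dual simultaneously from the inside. Each step fixes the projection and the type on part of the space that is still undecided. Exhaustion arguments of this kind are familiar from Lusin-type theorems such as [1]. Here each step must also preserve convexity and prevent the earlier faces from growing.

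For sets $S,S'$, the notation $\langle S,S'\rangle>0$ means that $\langle x,y\rangle>0$ for all *nonzero* $x\in S$ and $y\in S'$. The notation $\langle S,S'\rangle\ge0$ is used in the same way.

**Definition 3.1.** *Let $A,B$ be convex cones with $\langle A,B\rangle\ge0$.*

*(i) A contact of $(A,B)$ is a pair of nonzero orthogonal vectors $x\in A$, $y\in B$. Its type is $(\dim N_A(x),\dim N_B(y))$.*

*(ii) $(A,B)$ is a frame if both cones are proper. A closed convex cone $X$ fits the frame if $A\subset X$ and $B\subset X^*$.*

*(iii) A pair $(x,y)$ is free for the frame if $x\in\operatorname{int}B^*$ and $y\in\operatorname{int}A^*$.*

A cone that fits a frame is proper. By (2.1), a contact is determined by $x-y$, and we measure sets of contacts by applying $\gamma$ to these differences. For a contact,

$$N_A(x)=N_{A\cap y^\perp}(x),\qquad N_B(y)=N_{B\cap x^\perp}(y). \tag{3.1}$$

**Lemma 3.1.** *Let $(A_i,B_i)$ be finitely many pairs of convex cones with $\langle A_i,B_i\rangle\ge0$, and $\langle A_i,B_j\rangle>0$ for $i\ne j$. Then the set of contacts of $(\sum A_i,\sum B_i)$ is the disjoint union of those of the $(A_i,B_i)$, and the types are unchanged.*

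*Proof.* Let $x=\sum x_i$ and $y=\sum y_j$ form a contact. All products $\langle x_i,y_j\rangle$ vanish, so $x_i\ne0$ and $y_j\ne0$ force $i=j$. Thus $x\in A_i$ and $y\in B_i$ for a single $i$. In the same way $(\sum A_j)\cap y^\perp=A_i\cap y^\perp$ and $(\sum B_j)\cap x^\perp=B_i\cap x^\perp$. Now apply (3.1). □

The next lemma protects the existing contacts from all later steps, including the passage to the limit.

**Lemma 3.2.** *Every frame $(A,B)$ is contained in a frame $(\tilde A,\tilde B)$ with the same contacts, such that for every $X$ fitting $(\tilde A,\tilde B)$:*

*(i) each contact of $(A,B)$ has the same type in $(X,X^*)$ as in $(A,B)$;*

*(ii) every other contact of $(X,X^*)$ is free for $(A,B)$.*

*If $A=B$, we can take $\tilde A=\tilde B$.*

*Proof.* Let $\{p_i\}$ and $\{r_i\}$ be dense sequences in the sets of unit vectors of $\operatorname{int}B^*$ and $\operatorname{int}A^*$, chosen equal if $A=B$. Choose $c_i\in(0,1)$ such that $\langle p_i,y\rangle\ge c_i$ and $\langle x,r_i\rangle\ge c_i$ for all unit vectors $x\in A$, $y\in B$. Take $\epsilon_j\to0$ with $0<\epsilon_j<\min_{i\le j}c_i$, and set

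$$S=\{x+\epsilon_ip_i:\ x\in A,\ \|x\|=1,\ i\ge1\},\qquad S'=\{y+\epsilon_jr_j:\ y\in B,\ \|y\|=1,\ j\ge1\}.$$

Then $\langle S,B\rangle>0$ and $\langle A,S'\rangle>0$. Also $\langle S,S'\rangle>0$, because

$$\langle x+\epsilon_ip_i,\ y+\epsilon_jr_j\rangle\ge\epsilon_ic_i+\epsilon_jc_j-\epsilon_i\epsilon_j>0 .$$

Let $\tilde A$ and $\tilde B$ be the convex cones generated by $A\cup S$ and $B\cup S'$. The unit vectors of $A$ together with $S$ form a compact subset of the pointed cone $B^*$ that avoids $0$. So $\tilde A$ is proper, and likewise $\tilde B$. By Lemma 3.1 there are no new contacts.

Let $y\in\partial A^*\setminus B$. There are a unit vector $x\in A$ with $\langle x,y\rangle=0$ and an index $i$ with $\langle p_i,y\rangle<0$. Hence $y\notin\tilde A^*$. By this and the symmetric argument, every $X$ fitting $(\tilde A,\tilde B)$ satisfies

$$X^*\cap\partial A^*\subset B,\qquad X\cap\partial B^*\subset A. \tag{3.2}$$

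For a contact of $(A,B)$, (3.2) gives $X\cap y^\perp=A\cap y^\perp$ and $X^*\cap x^\perp=B\cap x^\perp$. This proves (i).

Suppose a contact of $(X,X^*)$ is not free, say $x\in\partial B^*$. Then $x\in A$, so $y\in\partial A^*$, and therefore $y\in B$. This proves (ii). □

A *block of index $k$*, where $1\le k\le n-1$, is a pair of cones $(C,C')$ that are proper relative to a $k$-dimensional subspace $L$ and to $L^\perp$, respectively. Its *mass* is $\gamma(C-C')$. We now replace a portion of the free pairs by separated blocks.

**Lemma 3.3.** *There is $c>0$, depending only on $n$, with the following property. Let $(A,B)$ be a frame, $K$ a proper cone and $\eta>0$. Let $\sigma$ be the measure of the contacts of $(K,K^*)$ that are free for $(A,B)$. Then there are finitely many blocks $(C_i,C_i')$, each of mass at most $\eta$ and of total mass at least $\min(c\sigma,\eta)$, such that*

$$\langle C_i,B\rangle>0,\quad\langle A,C_i'\rangle>0,\quad\langle C_i,C_j\rangle>0,\quad\langle C_i',C_j'\rangle>0\qquad\text{for all }i,j, \tag{3.3}$$

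$$\langle C_i,C_j'\rangle>0\qquad\text{for }i\ne j. \tag{3.4}$$

*Proof.* We may assume $\sigma>0$. Cover $R^n$ by closed convex cones $U_1,\dots,U_r$ with $\langle U_i,U_i\rangle>0$, where $r$ depends only on $n$. Put $c=1/(2r^2)$.

Being free is an open condition. By Fatou's lemma, there is a proper polyhedral cone $H$ near $K$ such that the free contacts of $(H,H^*)$ have measure greater than $\sigma/2$. For some $U,U'$ among the $U_i$, those with $x\in U$ and $y\in U'$ have measure greater than $c\sigma$.

For a face $E$ of $H$, let $E^\triangle=H^*\cap E^\perp$. The spans of $E$ and $E^\triangle$ are orthogonal complements, and the sets $\operatorname{ri}E-\operatorname{ri}E^\triangle$ partition $R^n$ up to a null set. The selected contacts belonging to $E$ form the product

$$(\operatorname{ri}E\cap\operatorname{int}B^*\cap U)\times(\operatorname{ri}E^\triangle\cap\operatorname{int}A^*\cap U').$$

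Both factors are convex and invariant under positive scaling. Discard the products of measure zero. Approximate each remaining one from inside by a block $(C_E,C'_E)$, keeping the total mass greater than $c\sigma$. These blocks satisfy (3.3), but (3.4) fails for nested faces.

To separate them, choose $g\in\operatorname{int}H$ and $h\in\operatorname{int}H^*$ with $\langle g,h\rangle=1$. Put $R_k=\exp(-\theta k\,gh^T)$ with $\theta>0$. Replace each block $(C,C')$ of index $k$ by $(R_kC,R_k^{-T}C')$, which is again a block. For distinct faces $E,G$ of dimensions $k,l$ and unit vectors $x\in C_E$, $y\in C'_G$,

$$\langle R_kx,R_l^{-T}y\rangle=\langle x,y\rangle+\big(e^{\theta(l-k)}-1\big)\langle h,x\rangle\langle g,y\rangle. \tag{3.5}$$

If $l>k$, this is positive. If $l\le k$, then $x\notin G=H\cap y^\perp$, so $\langle x,y\rangle>0$. By compactness, (3.5) is then positive for small $\theta$. A small $\theta$ also preserves (3.3) and the bound on the total mass.

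Finally, one cone of each block has dimension at least two, since $n\ge3$. If the mass exceeds $\eta$, contract that cone towards one of its rays until the mass equals $\eta$. □

A block of index $k$ can be bent slightly so that it acquires any type covering $k$.

**Lemma 3.4.** *Let $(C,C')$ be a block of index $k$, and let $(a,b)\in\Theta$ cover $k$. There are closed convex cones $A_\delta\to C$ and $B_\delta\to C'$, as $\delta\downarrow0$, such that $\langle A_\delta,B_\delta\rangle\ge0$, almost every contact of $(A_\delta,B_\delta)$ has type $(a,b)$, and*

$$\int_{\text{contacts of }(A_\delta,B_\delta)}f_t(x)\,d\gamma\ \longrightarrow\ t^k\gamma(C-C'),\qquad 0<t\le1. \tag{3.6}$$

*The pair $(B_\delta,A_\delta)$ has the same properties for the block $(C',C)$ and the type $(b,a)$.*

*Proof.* Choose unit vectors $e\in L$ and $e'\in L^\perp$ such that $C$ and $C'$ have compact bases $e+W$ and $e'+W'$. Here $W$ and $W'$ are convex bodies in $L\cap e^\perp$ and $L^\perp\cap e'^\perp$. In these two spaces take orthogonal projections $\Pi$ and $\Pi'$ of ranks $k-a$ and $n-k-b$. For $(u,w)\in W\times W'$ let $\omega=\Pi u+\Pi'w$, and define

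$$\begin{aligned}x(u,w)&=e+u+\delta\big(\tfrac12\|\omega\|^2e'-\Pi'w\big),\\ y(u,w)&=e'+w+\delta\big(\tfrac12\|\omega\|^2e-\Pi u\big).\end{aligned} \tag{3.7}$$

Let $A_\delta$ and $B_\delta$ be the convex cones generated by these two compact families. They are closed, since $\langle e,x(u,w)\rangle=\langle e',y(u,w)\rangle=1$, and they converge to $C$ and $C'$. Direct multiplication gives

$$\langle x(u,w),y(\tilde u,\tilde w)\rangle=\tfrac\delta2\|\omega-\tilde\omega\|^2. \tag{3.8}$$

Hence all generators that enter a contact have the same $\omega$. For fixed $\omega$, the vector $x(u,w)$ is an injective affine function of $u$ alone, and $y(u,w)$ is one of $w$ alone. So the contacts are exactly

$$\big(s\,x(u,w),\ s'y(u,w)\big),\qquad s,s'>0,\quad(u,w)\in W\times W'. \tag{3.9}$$

Suppose $u$ and $w$ are interior points. The slice of $W$ through $u$ parallel to $\ker\Pi$ has dimension $a-1$. Thus $A_\delta\cap y(u,w)^\perp$ has dimension $a$ and contains $x(u,w)$ in its relative interior. The dual statement holds with $b$, so the type is $(a,b)$. The remaining parameters give a null set of contacts.

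The map $(s,s',u,w)\mapsto s\,x(u,w)-s'y(u,w)$ is injective, because the difference determines the contact and the contact determines the parameters. It is polynomial in the parameters and in $\delta$, and its squared norm is at least $s^2+s'^2$. By change of variables and dominated convergence, the integral in (3.6) tends to its value at $\delta=0$. Rescaling the $L$-component by $t$ shows that this value is $t^k\gamma(C-C')$.

The last assertion follows from the symmetry of (3.7). □

We call $(A_\delta,B_\delta)$ a *patch*. A subset of $\Theta$, or a distribution on it, is *symmetric* if it is invariant under $(a,b)\mapsto(b,a)$. We can now show that, in the limit, (2.3) is the only restriction on the distribution of types.

**Theorem 3.1.** *Let $K\subset R^n$ be a proper cone, $n\ge3$, and let $\pi$ be a probability distribution on $\Theta$. There are proper cones $X_m\to K$ with $\pi_{X_m}\to\pi$ if and only if*

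$$\pi\{(a,b):\ i\le a,\ n-b\le j\}\le v_i(K)+\dots+v_j(K),\qquad 0\le i\le j\le n. \tag{3.10}$$

*In that case the $X_m$ can be chosen with $T(X_m)$ equal to the support of $\pi$. If $K=K^*$ and $\pi$ is symmetric, they can in addition be chosen self-dual.*

*Proof.* Necessity follows from (2.3) and the continuity of the $v_k$.

Assume (3.10). For any set $I\subset\{0,\dots,n\}$, add (3.10) over the maximal runs of consecutive integers in $I$. This shows that the pairs covering only members of $I$ have probability at most $\sum_{k\in I}v_k(K)$. By the weighted form of Hall's theorem,

$$\pi=\sum_{k=0}^nv_k(K)\mu_k, \tag{3.11}$$

where $\mu_k$ is a probability distribution on the members of $\Theta$ covering $k$. As $v_k(K)>0$, the support of $\mu_k$ lies in that of $\pi$. In the self-dual case $v_k(K)=v_{n-k}(K)$, so by averaging we may assume $\mu_k(a,b)=\mu_{n-k}(b,a)$.

*Step 1: the frames.* Fix $\eta>0$ and a neighborhood of $K$. Choose a frame $(A_0,B_0)$ whose nonzero vectors are interior to $K$ and $K^*$, respectively, so large that every cone fitting it lies in this neighborhood. It has no contacts. In the self-dual case take $A_0=B_0$.

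Given $(A_m,B_m)$, let $(\tilde A_m,\tilde B_m)$ be the frame of Lemma 3.2. Apply that lemma once more, to $(\tilde A_m,\tilde B_m)$, and let $K_m$ be any cone fitting the resulting frame. Each contact of $(K_m,K_m^*)$ is either a contact of $(A_m,B_m)$ or free for $(\tilde A_m,\tilde B_m)$, and not both. If $\zeta_m$ and $\sigma_m$ are the measures of these two classes, then

$$\gamma(K_m)+\gamma(K_m^*)+\zeta_m+\sigma_m=1. \tag{3.12}$$

Apply Lemma 3.3 to $(\tilde A_m,\tilde B_m)$, $K_m$ and $\eta$. We assign types to the resulting blocks one at a time. For each $k$ and each $\tau$ in the support of $\mu_k$, define the deficit of $\tau$ as $\mu_k(\tau)$ times the mass of all blocks of index $k$ treated so far, minus the mass of those given type $\tau$. Give the next block of index $k$ a type with nonnegative deficit. The deficits sum to zero and never fall below $-\eta$. So they remain $O(\eta)$, where constants in $O(\cdot)$ depend only on $n$.

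In the self-dual case, accompany each block $(C,C')$ by its mirror image $(C',C)$, with the reversed type. The mirror images are left out of the above count, but the symmetry of the $\mu_k$ gives the same $O(\eta)$ bound for them. By (3.3), the enlarged list still satisfies (3.4) and the first two inequalities of (3.3).

Replace each block by a patch of its assigned type, using mirrored patches for mirrored blocks. Take $\delta$ so small that the strict inequalities just mentioned persist. Require also that, for the $i$-th block of the whole construction, the error in (3.6) is at most $2^{-i}\eta$ at each of

$$t=1,\ \tfrac12,\ \dots,\ \tfrac1{n+1}. \tag{3.13}$$

Let $(A_{m+1},B_{m+1})$ be the sum of $(\tilde A_m,\tilde B_m)$ and the new patches. A finite sum of closed convex cones inside a proper cone is closed, so this is a frame. By Lemma 3.1, its contacts are the old ones together with those of the new patches, and the latter keep their types. In the self-dual case $A_{m+1}=B_{m+1}$.

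*Step 2: the limit.* Distinct patches have disjoint sets of contacts. By (3.6) with $t=1$, the total mass of all blocks is at most $1+\eta$. Step $m$ contributes at least $\min(c\sigma_m,\eta)$, so $\sigma_m\to0$.

Let $X$ be the limit of a subsequence of the $K_m$. It fits every $(\tilde A_m,\tilde B_m)$, and (3.12) gives

$$\gamma(X)+\gamma(X^*)+\lim_m\zeta_m=1. \tag{3.14}$$

Thus almost every contact of $(X,X^*)$ belongs to a patch. By Lemma 3.2(i), its type in $(X,X^*)$ is its type in the patch. Since $\mu_0$ and $\mu_n$ are concentrated on $(0,n)$ and $(n,0)$, the set $T(X)$ lies in the support of $\pi$.

In the self-dual case, almost every contact of $(X,X^*)$ satisfies $x\in X^*$ and $y\in X$. The differences of the contacts form the open set $R^n\setminus(X\cup-X^*)$, so by continuity this holds for all contacts. Every nonzero boundary point of $X$ or $X^*$ occurs in a contact, and a proper cone is the convex hull of its boundary. Therefore $X=X^*$.

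*Step 3: the probabilities.* Let $w_k$ be the total mass of the blocks of index $k$, and put $w_0=\gamma(X^*)$, $w_n=\gamma(X)$. By (2.2), (3.6) and (3.14),

$$\Big|\sum_{k=0}^n\big(w_k-v_k(X)\big)t^k\Big|\le\eta$$

at the $n+1$ points (3.13). Inverting a Vandermonde matrix gives $w_k=v_k(X)+O(\eta)$. The bound on the deficits now yields

$$\pi_X=\sum_kw_k\mu_k+O(\eta)=\sum_kv_k(X)\mu_k+O(\eta).$$

Let $\eta\to0$ and let the neighborhood shrink to $K$. Then $\pi_X\to\pi$ by (3.11). In particular, $T(X)$ eventually contains the whole support of $\pi$. □

**Theorem 3.2.** *Let $n\ge3$ and $T\subset\Theta$. There is a proper cone $X\subset R^n$ with $T(X)=T$ if and only if each $k\in\{0,\dots,n\}$ is covered by a member of $T$. There is a self-dual one if and only if, in addition, $T$ is symmetric. When they exist, these cones are dense among the proper cones and among the self-dual cones, respectively.*

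*Proof.* Covering is necessary by Lemma 2.2. If $X=X^*$, the map $z\mapsto-z$ exchanges $x$ and $y$, so $T(X)$ is symmetric.

Conversely, let $K$ be proper and let $\mu_k$ be uniform on the members of $T$ that cover $k$. The distribution (3.11) satisfies (3.10), and its support is $T$ because all $v_k(K)$ are positive. It is symmetric if $T$ is symmetric and $K=K^*$. Theorem 3.1 completes the proof. □

## 4. Consequences and examples

We first return to the implicit Lagrangian of [13]. Take the Euclidean metric, $\alpha>1$ and $y=x+q$, so that

$$M(x,\alpha)=\langle x,y\rangle+\frac1{2\alpha}\big(\|P_X(x-\alpha y)\|^2-\|x\|^2+\|P_{X^*}(y-\alpha x)\|^2-\|y\|^2\big).$$

The solution pair $(x^*,y^*)$ is the decomposition (2.1) of $z=-q$. When $a+b=n$, formula (3.33) of [13] gives $\nabla^2M(x^*,\alpha)=(\alpha-1/\alpha)I$. On our cones, the gap in (1.3) is exactly the rank of the error in that formula.

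**Corollary 4.1.** *Let $X$ be a cone constructed in Theorem 3.1, and let $M$ be as above. For almost every $q$, the function $M(\cdot,\alpha)$ is twice differentiable at $x^*$, and*

$$\operatorname{rank}\big(\nabla^2M(x^*,\alpha)-(\alpha-1/\alpha)I\big)=n-a-b. \tag{4.1}$$

*Proof.* Suppose $J=J(-q)$ exists. For $t>0$, the bi-Lipschitz map $x-y\mapsto x-ty$ leaves $P_X$ unchanged. Hence $P_X$ has the derivative $J_t=J(J+t(I-J))^{-1}$ at $x^*-ty^*$. Differentiating $M$ twice gives

$$\nabla^2M(x^*,\alpha)=\Big(\alpha-\frac1\alpha\Big)I+\frac{(\alpha-1)^2}{\alpha}\big(J_\alpha-J_{1/\alpha}\big).$$

The rank of the last term is the number of eigenvalues of $J$ in $(0,1)$. This is zero when $-q$ is interior to $X$ or to $-X^*$.

Almost every other $-q$ comes from an interior point of a parametrization (3.9) at which the difference map has nonsingular derivative. By (3.7), the derivatives of $s\,x(u,w)$ and $s'y(u,w)$ have ranks $n-b$ and $n-a$. These are therefore the ranks of $J$ and $I-J$, and (4.1) follows. □

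The construction uses infinitely many steps. Our last result shows that some sets of types cannot be obtained from any finite system of polynomial inequalities. Its use of sections is in the spirit of Klee's characterizations of polyhedra [7]. We use the standard dimension and stratification theory of semialgebraic sets [5].

**Theorem 4.1.** *Let $X\subset R^n$ be proper, semialgebraic and not polyhedral. For each $k\in\{1,\dots,n-2\}$, some member of $T(X)$ covers both $k$ and $k+1$. Consequently,*

$$\sum_{(a,b)\in T(X)}(n-a-b)\ge n-2. \tag{4.2}$$

*Proof.* Suppose no generic type covers both $k$ and $k+1$. The set

$$Y=\{x\in X:\ \dim(X^*\cap x^\perp)\ge n-k\}$$

is semialgebraic. The pairs in (2.1) form a semialgebraic set of dimension $n$, so $\dim Y\le k$.

Let $L$ be any $k$-dimensional subspace meeting $\operatorname{int}X^*$, and let $\Pi,\Psi$ be as in (2.4). For $\beta\in\Pi(\operatorname{int}X)$, the slice $X_\beta=\{x\in X:\Pi x=\beta\}$ is compact. For almost every such $\beta$, the set $Y\cap X_\beta$ is finite.

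Here $(I-\Pi)(\operatorname{int}X^*)=L^\perp$. By (2.5), for each $p\in L^\perp$ the equation $\Psi(z)=\beta-p$ has a solution, and its component $x$ minimizes $\langle p,\cdot\rangle$ on $X_\beta$. For almost every $(\beta,p)$, this $z$ has a generic type and $\Psi'(z)$ is nonsingular. As in Lemma 2.2, the type then covers $k$. It does not cover $k+1$, so $b=n-k$ and $x\in Y$. It follows that, for almost every $\beta$, the slice $X_\beta$ is the convex hull of $Y\cap X_\beta$, which is a polytope.

Let $\Sigma$ be the set of points near which $\partial X$ is a $C^2$ hypersurface. It is dense in $\partial X$ and has finitely many components. Fix $x\in\Sigma$ with tangent hyperplane $H$. Since $X$ is pointed and $\dim H\ge2$, the set $H\setminus(X\cup-X)$ is nonempty and open in $H$.

For $d$ in this set, there is $h\in\operatorname{int}X^*$ orthogonal to $d$. We have $h^\perp\ne H$, because $x\in H$ and $\langle h,x\rangle>0$. Choose $L^\perp\subset h^\perp$ of dimension $n-k\ge2$, containing $d$ and a vector outside $H$. The slices parallel to $L^\perp$ cut $\partial X$ transversally near $x$, and almost all of them are polytopes. By continuity, the second fundamental form of $\partial X$ at $x$ vanishes on $d$. As $d$ ranges over an open set, the form is zero.

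Each component of $\Sigma$ thus lies in a supporting hyperplane. Finitely many supporting hyperplanes then cover $\partial X$, so $X$ is polyhedral, a contradiction.

Finally, a type $(a,b)$ covers exactly $n-a-b$ pairs of consecutive integers, which gives (4.2). □

Table 1 compares some familiar cones with those supplied by Theorem 3.2. The types $(0,n)$ and $(n,0)$ are omitted. The second and third rows attain equality in (4.2).

**Table 1**

| Cone | $n$ | Generic types | Semialgebraic |
|---|---|---|---|
| nonnegative orthant | $\ge3$ | all with $a+b=n$ | yes |
| second-order cone | $\ge3$ | $(1,1)$ | yes |
| $3\times3$ semidefinite cone | $6$ | $(1,3),(3,1)$ | yes |
| Theorem 3.2 | $4$ | $(1,2),(3,1)$ | impossible |
| Theorem 3.2, self-dual | $2b-1\ge5$ | $(1,b),(b,1)$ | impossible |

**Example 1.** For $1\le b\le n-1$, the generic types of a self-dual cone, other than $(0,n)$ and $(n,0)$, can be exactly $(1,b)$ and $(b,1)$ if and only if $2b\le n+1$. Inequality (1.3) alone would allow every such $b$.

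**Example 2.** Fix $0\le d\le n-2$. The pairs with $a,b\ge1$ and $a+b=n-d$ form a symmetric set covering $1,\dots,n-1$. So there are self-dual cones arbitrarily near the orthant with the following property: for every locally Lipschitz $F$ and almost every $q$, each solution with $x,y\ne0$ falls short of equality in (1.3) by exactly $d$.

Our construction does not control the types on the exceptional null set. We have also not determined which sets of types occur for semialgebraic cones, for which Theorem 4.1 gives only a necessary condition.
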